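# Process-Based Lagrange Multipliers for Almost Every Right-Hand Side: A Characterization of the Admissible Ordered Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when nonconvex set-valued programs admit closed convex processes as Lagrange multipliers for almost every right-hand side. The only regularity imposed on the program is that the minimal value under consideration can be continued as a Lipschitz function of the right-hand side. The ordering cone is closed, pointed and generating. It need not have interior points or a bounded base, and no proper efficiency is assumed.

Let the objective space have the Radon–Nikodým property, and let there be $m$ equality constraints and finitely many inequality constraints. Our main result states that the multiplier rule holds if and only if the order satisfies a Doob maximal inequality and its upper index exceeds $m$. In that case the linear part of the multiplier can be taken to be minus the derivative of the minimal value, which gives a nonconvex envelope theorem. Otherwise some Lipschitz program has no multiplier, even a local one, at almost every right-hand side. For an infinite-dimensional equality constraint and a reflexive objective space, the rule holds only for solid cones.

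In $\ell^p$, $L^p$ and the Schatten classes, with $p<\infty$, the rule holds exactly when $p>\max\{1,m\}$. Thus $\ell^2$ admits any finite number of inequalities and one equality, but not two equalities. The rule also characterizes the UMD property of Banach function spaces.

## 1. Introduction

In scalar optimization a Lagrange multiplier has two functions: it removes the constraints, and it measures how the optimal value responds to them. Both survive without convexity when the optimal value is a Lipschitz function of the right-hand side. A multiple of the norm is then an exact penalty. Moreover, by Rademacher's theorem, at almost every right-hand side a linear functional plus an arbitrarily small multiple of the norm is a local exact penalty.

For an objective with values in an ordered Banach space this argument breaks down. Lipschitz continuity bounds difference quotients in norm, whereas the argument needs a bound in order. The two are interchangeable when the ordering cone has interior points, but the natural cones of $\ell^2$, $L^p$ and the Schatten classes have none. In which ordered spaces does the multiplier rule nevertheless remain true?

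We answer this question for the multipliers of García-Castaño and Melguizo-Padial [9], which are closed convex processes. The answer depends on a maximal inequality and on the number of equality constraints.

### 1.1. Motivation and main contributions

The existence theorem of [9, Theorem 4.9] combines a Lipschitz condition with two geometric hypotheses. The cone must have a bounded base, and the reference point must remain nondominated after a dilation of the cone. The first hypothesis excludes $\ell^p$ and $L^p$ for $p>1$, although [9, Example 3.9] is aimed at $\ell^2$. The second excludes improperly efficient points.

We drop both hypotheses and follow a nondominated point $v(z)$ as the right-hand side $z$ varies, with $v$ Lipschitz. Theorem 3.3 gives a necessary and sufficient condition on the ordered space for multipliers to exist at almost every $z$. Its two directions are stronger than the equivalence requires.

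First, when the condition holds, one can take
$$\Delta(u)=-v'(z)u+\|u\|e+Y_+,$$
and locally the coefficient of $\|u\|e$ can be made arbitrarily small (Theorem 3.4). This process depends only on $v$, and it preserves least elements as well as nondominated points. The proof rests on a Rademacher theorem whose remainder is small in order.

Second, when the condition fails, no closed convex process with full domain is a multiplier for a suitable Lipschitz program, at almost every $z$ (Theorem 3.5). With an infinite-dimensional equality constraint, this happens at every $z$ for every nonsolid cone in a reflexive space (Theorem 3.6).

These results do not contain the theorem of [9], which concerns a prescribed right-hand side and uses a different Lipschitz hypothesis. In our setting an exceptional set of right-hand sides is unavoidable (Remark 5.2).

### 1.2. Structure of the paper

Section 2 introduces the two invariants of the order. Section 3 formulates the programs and states the main results. Section 4 proves the existence of multipliers, and Section 5 proves that the assumptions are necessary. Section 6 treats function spaces and spaces of operators.

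### 1.3. Relation to prior work

Clarke [7] showed that scalar programs with inequality constraints are calm at almost every right-hand side. For convex set-valued programs with solid cones, process multipliers and their relation to sensitivity were studied in [8]. Ye [17] proved a vector exact penalty principle under a Lipschitz condition expressed in the order. Cheng and Mao [6] extended it to nonsolid cones by working in the subspace generated by a quasi-interior point. Here the order estimate is deduced from a norm estimate. The form of our multiplier is that of the sharp augmented Lagrangian [15].

In Banach lattices, our maximal inequality is equivalent to the Hardy–Littlewood property of García-Cuerva, Macías and Torrea [10]; see also [4, 11, 16]. Its formulation through majorants follows Junge [12]. For $L^p$ and equality constraints alone, the threshold $p>m$ reflects, through Fubini's theorem, the Sobolev embedding and the Cesari–Calderón differentiability theorem [5]. That reduction is not available in a general ordered space.

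We borrow several techniques: the John–Nirenberg and good-$\lambda$ stopping arguments, the one-third trick for dyadic grids, the logarithmic cost of shifting a maximal function (see [14]), and submultiplicativity arguments in the style of Maurey and Pisier [13]. The versions needed here are proved below.

## 2. Preliminaries and Notation

All spaces are real, and $B_Y$ is the closed unit ball of $Y$. Throughout, $Y\ne\{0\}$ is a Banach space ordered by a closed, convex, pointed cone $Y_+$ with $Y=Y_+-Y_+$. Since the cone is closed, inequalities pass to limits and can be tested on positive functionals. By the Krein–Šmulian theorem [1], there is $\kappa\ge1$ such that
$$\text{for every }y\in Y\text{ there is }e\in Y_+\text{ with }\pm y\le e,\quad \|e\|\le\kappa\|y\|.\tag{2.1}$$

We give $\mathbb R^n$ the maximum norm. By (2.1), for each linear $T:\mathbb R^n\to Y$ there is $e_T\in Y_+$ with
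$$\pm Tu\le\|u\|e_T\quad(u\in\mathbb R^n),\qquad \|e_T\|\le n\kappa\|T\|.\tag{2.2}$$

A point $y_0$ is *nondominated* by $A\subset Y$ if $A\cap(y_0-Y_+)\subset\{y_0\}$. It is *minimal* if in addition $y_0\in A$.

We write $P(Z,Y)$ for the set of maps $\Delta:Z\rightrightarrows Y$ with nonempty values whose graph is a closed convex cone. If $Z$ is a Banach space, then $\|\Delta\|:=\sup_{u\in B_Z}\operatorname{dist}(0,\Delta(u))$ is finite [2, Theorem 2.2.6].

If $Y$ has the Radon–Nikodým property, as reflexive spaces do, every Lipschitz map $\mathbb R^n\to Y$ is differentiable almost everywhere [3, Chapter 6].

For $A\subset Y$ put
$$\beta(A):=\inf\{\|e\|: e\in Y_+,\ y\le e\text{ for all }y\in A\}\in[0,\infty],$$
and let
$$a(N):=\sup\{\beta(y_1,\dots,y_N):y_1,\dots,y_N\in B_Y\}.$$
The gauge $\beta$ is positively homogeneous, and it is continuous on $N$-tuples by (2.1). Adding majorants, or majorizing them in turn, gives
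$$\beta(A+B)\le\beta(A)+\beta(B),\qquad \beta\Big(\bigcup_{i=1}^\infty A_i\Big)\le\sum_{i=1}^\infty\beta(A_i),\qquad \beta\Big(\bigcup_{i=1}^NA_i\Big)\le a(N)\max_i\beta(A_i).\tag{2.3}$$
In particular $a(N)\le\kappa N$ and $a(MN)\le a(M)a(N)$.

**Definition 2.1.** The *upper index* of the order is
$$s(Y_+):=\sup\{p>0:\ \sup_N N^{-1/p}a(N)<\infty\}\in[1,\infty].$$

Since $a$ is nondecreasing and submultiplicative, for $m\ge1$ we have
$$s(Y_+)>m\iff a(N)<N^{1/m}\text{ for some }N\ge2.\tag{2.4}$$

A filtration $(\mathcal F_k)_{k\ge0}$ is *dyadic* if $\mathcal F_0$ is trivial and each atom of $\mathcal F_k$ splits into two atoms of $\mathcal F_{k+1}$ of equal probability. A martingale for such a filtration is called dyadic.

**Definition 2.2.** The order has the *Doob property* if there is $K$ such that $\mathbb E\,\beta(f_0,\dots,f_N)\le K$ for every finite dyadic martingale with values in $B_Y$.

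**Lemma 2.3.** *The Doob property is equivalent to each of the following statements about finite dyadic martingales with values in $B_Y$.*

*(i) There is $K$ such that always $\mathbb P(\beta(f_0,\dots,f_N)>K)\le1/2$.*

*(ii) There is $K$ such that always $\mathbb P(\beta(f_0,\dots,f_N)>iK)\le2^{-i}$ for $i=1,2,\dots$.*

*Proof.* The Doob property implies (i) by Markov's inequality, and it follows from (ii) by integration. Assume (i), and let $\tau$ be the first $k$ with $\beta(f_0,\dots,f_k)>K$. The event $\{\tau\le N\}$ has probability at most $1/2$, and on it
$$\beta(f_0,\dots,f_N)\le K+\beta(f_\tau,\dots,f_N).$$
On each atom of $\mathcal F_k$ contained in $\{\tau=k\}$, the sequence $(f_k,\dots,f_N)$ is again a dyadic martingale in $B_Y$. Induction on $i$ gives (ii). ∎

## 3. The Optimization Problem and the Main Results

Let $Z=\mathbb R^m\times\mathbb R^r$, where $m,r\ge0$ and $n:=m+r\ge1$, and let $Z_+=\{0\}\times\mathbb R^r_+$. Fix a product $U\subset Z$ of nondegenerate compact intervals. Given a set $\Omega$ and maps $F:\Omega\rightrightarrows Y$ and $G:\Omega\rightrightarrows U$, consider the programs
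$$\text{Minimize }F(x)\quad\text{subject to }x\in\Omega,\ z\in G(x)+Z_+.\tag{$P(z)$}$$
They have $m$ equality and $r$ inequality constraints. Their value sets are
$$V(z):=\bigcup\{F(x):z\in G(x)+Z_+\},\qquad z\in Z.$$
Note that $V(z)\subset V(z')$ when $z'\in z+Z_+$. A constraint map whose range is not contained in $U$ can be localized by replacing it with $(G+Z_+)\cap U$. This does not change $V$ on $U$.

**Definition 3.1.** A *branch* is a Lipschitz map $v:U\to Y$ such that $v(z)$ is nondominated by $V(z)$ for every $z\in U$. It is *strong* if $V(z)\subset v(z)+Y_+$ for every $z\in U$.

For example, every Lipschitz selection of the minimal points of $V(z)$ is a branch. No regularity of $F$, $G$ or $V$ is assumed.

For $\Delta\in P(Z,Y)$ and $0<\rho\le\infty$, put
$$\Psi_\rho(z,\Delta):=\bigcup_{\|u\|\le\rho}\big(V(z+u)+\Delta(u)\big).$$
Then $\Psi_\infty(z,\Delta)$ is the value set of the program
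$$\text{Minimize }F(x)+\Delta(G(x)+Z_+-z)\quad\text{subject to }x\in\Omega.$$

**Definition 3.2.** The process $\Delta$ is a *Lagrange multiplier* of $(P(z))$ at $y_0$ if $y_0$ is nondominated by $\Psi_\infty(z,\Delta)$. It is a *strong* multiplier if $\Psi_\infty(z,\Delta)\subset y_0+Y_+$. We add the word *local* when the condition is required only of $\Psi_\rho(z,\Delta)$ for some $\rho>0$.

The first notion is that of [9, Definition 3.3]. The two notions agree when $Y=\mathbb R$. For a nonsolid cone the first is much weaker, and it is the second that forces the multiplier to bound the gain from perturbing the constraints. We therefore treat both.

**Assumption 1.**

(a) The order has the Doob property.

(b) $s(Y_+)>m$.

Condition (b) is automatic for $m=0$, and neither condition involves $r$. We can now state the main result.

**Theorem 3.3.** *Let $Y$ have the Radon–Nikodým property, and fix $m$, $r$ and $U$. The following statements are equivalent.*

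*(i) For every family $(P(z))$ and every branch $v$, there is a Lagrange multiplier of $(P(z))$ at $v(z)$ for almost every $z\in U$.*

*(ii) For every family $(P(z))$ and every strong branch $v$, there is a strong multiplier of $(P(z))$ at $v(z)$ for almost every $z\in U$.*

*(iii) Assumption 1 holds.*

This follows at once from the next two theorems, which are proved in Sections 4 and 5.

**Theorem 3.4.** *Let $Y$ have the Radon–Nikodým property and satisfy Assumption 1, and let $v:U\to Y$ be Lipschitz. For almost every $z\in U$, the map $v$ is differentiable at $z$ and there is $e\in Y_+$ such that the processes*
$$\Delta_\mu(u):=-v'(z)u+\mu\|u\|e+Y_+\qquad(\mu>0)$$
*have the following properties for every family of programs having $v$ as a branch.*

*(i) $\Delta_1$ is a Lagrange multiplier of $(P(z))$ at $v(z)$.*

*(ii) $\Delta_\mu$ is a local multiplier at $v(z)$ for every $\mu>0$.*

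*(iii) If the branch is strong, these multipliers are strong.*

**Theorem 3.5.** *Suppose that Assumption 1 fails; the Radon–Nikodým property is not required. Then there is a family $(P(z))$ with a branch $v$ of minimal points such that, for almost every $z\in U$, no local multiplier exists at $v(z)$. On $U$, its value map is Lipschitz for the Hausdorff distance and has closed bounded values.*

*There is also a family with a strong branch of minimal points for which, at almost every $z\in U$, no local strong multiplier exists.*

Definitions 3.1 and 3.2 also make sense for an arbitrary Banach space $Z$, with $Z_+=\{0\}$ and $U=Z$. In infinite dimensions there is a dichotomy.

**Theorem 3.6.** *Let $Z$ be an infinite-dimensional Banach space and let $Y$ be reflexive. If $Y_+$ is solid, every branch admits a Lagrange multiplier at every $z\in Z$. Otherwise there is a family with Lipschitz value map and a branch of minimal points that admits no local multiplier at any $z\in Z$.*

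We close this section with the envelope formula, which recovers the sensitivity of the program from its multipliers.

**Corollary 3.7.** *Under the hypotheses of Theorem 3.4, let $v$ be a strong branch of minimal points. For almost every $z\in U$ and all $u\in Z$,*
$$-v'(z)u+Y_+=\operatorname{cl}\bigcup\{\Delta(u):\Delta\text{ is a local strong multiplier of }(P(z))\text{ at }v(z)\}.$$

*Proof.* For the inclusion $\subset$, let $\mu\downarrow0$ in Theorem 3.4. Conversely, if $z\in\operatorname{int}U$ and $d\in\Delta(u)$, then $v(z+tu)+td\ge v(z)$ for small $t>0$. Hence $v'(z)u+d\ge0$. ∎

## 4. Existence of Multipliers under the Doob and Index Conditions

In this section $Y$ has the Radon–Nikodým property, Assumption 1 holds, and $K$ is the constant of Lemma 2.3(ii). Theorem 3.4 will be derived from the following statement.

**Proposition 4.1.** *Let $v:U\to Y$ be Lipschitz. Almost every $z\in\operatorname{int}U$ is a point of differentiability with the following property. For every $\varepsilon>0$ there are $e\in Y_+$ with $\|e\|\le\varepsilon$ and $\rho>0$ such that, whenever $\|u\|\le\rho$, some $u'\in u+Z_+$ satisfies $z+u'\in U$ and*
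$$\pm\big(v(z+u')-v(z)-v'(z)u\big)\le\|u\|e.$$

For $r=0$ we have $u'=u$, and this is Rademacher's theorem with a remainder that is small in order. For $r>0$, the point $u'$ is obtained by rounding the inequality coordinates upward. This rounding is why inequalities do not enter Assumption 1(b).

The proof requires three lemmas.

**Lemma 4.2.** *Let $(f_k)_{k\ge0}$ be a dyadic martingale in $B_Y$ converging almost surely to $f$, and put $b:=\sup_N\beta(f_0,\dots,f_N)$. Then $\mathbb P(b>iK)\le2^{-i}$ for all $i\ge1$, and almost surely*
$$\lim_{l\to\infty}\beta(\{f_k-f:k\ge l\})=0,\qquad \beta(\{f_k-f:k\ge0\})\le b+\kappa.$$

*Proof.* The tail bound follows from Lemma 2.3. Choose $l_1<l_2<\cdots$ so that the event
$$E_i:=\Big\{\sup_{k\ge l_i}\|f_k-f_{l_i}\|\le2^{-i}\Big\}$$
has probability at least $1-2^{-i}$. Let $\tau_i$ be the first $k\ge l_i$ with
$$\|f_k-f_{l_i}\|+\|f_{k+1}-f_k\|>3\cdot2^{-i}.$$
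For a dyadic martingale $\|f_{k+1}-f_k\|$ is $\mathcal F_k$-measurable, so $\tau_i$ is a stopping time. It is infinite on $E_i$, and the martingale $f_{k\wedge\tau_i}-f_{k\wedge l_i}$ has norm at most $3\cdot2^{-i}$. By Lemma 2.3 and (2.1), outside an event of probability at most $2^{1-i}$,
$$\beta(\{f_k-f:l_i\le k\le l_{i+1}\})\le(3iK+\kappa)2^{-i}.$$
The Borel–Cantelli lemma and (2.3) give the limit. Finally,
$$\beta(\{f_k-f:k\ge0\})\le b+\kappa+\beta(\{f_k-f:k\ge l\})$$
for every $l$, which gives the last assertion. ∎

Let $Q=t+[0,1)^n$. For $x\in Q$, let $Q_l(x)$ be the half-open dyadic subcube of $Q$ of side $2^{-l}$ containing $x$. Given a bounded strongly measurable $w:Q\to Y_+$, let $w_l(x)$ be its mean over $Q_l(x)$, and set
$$H_l(x):=\sum_{j\ge0}2^{-j}w_{l+j}(x).$$
The next lemma is the central estimate. It controls $H_l(x)$ simultaneously for many points $x$ near a typical point $z$.

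**Lemma 4.3.** *Fix $q\in\mathbb N$. For almost every $z\in Q$ there is a sequence $e_k\to0$ in $Y_+$ such that*
$$H_l(x)\le6w(z)+e_k$$
*whenever $l>k$, $x\in Q_l(z)$ and $x-z\in\mathbb R^m\times2^{-l-q}\mathbb Z^r$.*

*Proof.* We may assume $\|w\|\le1$. Describe a cube of side $2^{-l}$ by its $l$ binary digits, each in $\{0,1\}^n$. Let $\mathcal D_l$ be the $\sigma$-algebra generated by these cubes.

Fix $j\ge1$ and a string $\sigma$ of $j$ digits. Let $\theta_l$ act on the cubes of side $2^{-l-j}$ by adding $\sigma$, modulo $2$, to the digits in positions $l+1,\dots,l+j$. This is an involution, without fixed cubes unless $\sigma=0$. The sets $R\cup\theta_lR$ are the atoms of a $\sigma$-algebra $\mathcal G_l$, and
$$\mathcal D_l\subset\mathcal G_l\subset\mathcal D_{l+j}.$$
Put $f_l^\sigma:=\mathbb E(w\mid\mathcal G_l)$. Since $w\ge0$,
$$\text{the mean of }w\text{ over }\theta_lQ_{l+j}(z)\text{ is at most }2f_l^\sigma(z).\tag{4.1}$$

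When $l$ runs through one residue class modulo $j$, the $\sigma$-algebras $\mathcal G_l$ increase and generate the Borel sets. The atoms of each $\mathcal G_l$ have equal measure, a power of $2$, so these $\sigma$-algebras form a subsequence of a dyadic filtration. The conditional expectations of $w$ along that filtration converge to $w$ almost everywhere, and Lemma 4.2 applies to them.

Let $\Sigma_j$ consist of the strings of length $j$ whose digits after the $q$-th vanish in the last $r$ coordinates. Then $|\Sigma_j|\le2^{jm+qr}$. The set
$$A_{j,k}(z):=\{f_l^\sigma(z)-w(z):l\ge k,\ \sigma\in\Sigma_j\}$$
therefore involves at most $N_j:=j2^{jm+qr}$ dyadic martingales. Let $b_j$ be the maximum of the associated variables $b$ of Lemma 4.2. By that lemma and (2.3), almost everywhere
$$\lim_{k\to\infty}\beta(A_{j,k}(z))=0,\qquad\beta(A_{j,k}(z))\le a(N_j)(b_j(z)+\kappa).$$
Moreover,
$$\mathbb E\,b_j\le K\sum_{i\ge0}\min\{1,N_j2^{-i}\}\le K(3+\log_2N_j).$$
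Assumption 1(b) gives $a(N)\le CN^{1/p}$ for some $p>m$. Hence $\sum_j2^{-j}a(N_j)(b_j+\kappa)$ is integrable, and so finite almost everywhere. Dominated convergence for series yields
$$\lim_{k\to\infty}\sum_{j\ge1}2^{-j}\beta(A_{j,k}(z))=0\quad\text{for almost every }z.$$

Fix such a point $z$. Choose majorants $e_{j,k}\in Y_+$ of $A_{j,k}(z)$ with $\|e_{j,k}\|\le\beta(A_{j,k}(z))+2^{-k}$. Then $\tilde e_k:=\sum_{j\ge1}2^{-j}e_{j,k}$ tends to $0$.

Let $l\ge k$, $x\in Q_l(z)$ and $x-z\in\mathbb R^m\times2^{-l-q}\mathbb Z^r$. The first $l$ digits of $x$ and $z$ agree. In the last $r$ coordinates, so do all digits after position $l+q$. Thus, for each $j\ge1$, we have $Q_{l+j}(x)=\theta_lQ_{l+j}(z)$ for some $\sigma\in\Sigma_j$. By (4.1),
$$\sum_{j\ge1}2^{-j}w_{l+j}(x)\le2w(z)+2\tilde e_k.$$
If $l>k$, the same inequality with $(l-1,z)$ in place of $(l,x)$ gives $w_l(x)=w_l(z)\le4w(z)+4\tilde e_k$. Take $e_k:=6\tilde e_k$. ∎

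**Lemma 4.4.** *Let $h:Q\to Y$ be Lipschitz, with $\pm\partial_ih\le w$ almost everywhere for $i=1,\dots,n$. Then, for $z\in Q$ and $x\in Q_l(z)$,*
$$\pm(h(x)-h(z))\le n2^{n-l}\big(H_l(x)+H_l(z)\big).$$

*Proof.* After composing with a positive functional, we may assume $Y=\mathbb R$. Let $h_k(x)$ be the mean of $h$ over $Q_k(x)$. By the Poincaré inequality, the mean of $|h-h_k(x)|$ over that cube is at most $n2^{-k}w_k(x)$. Hence
$$|h_{k+1}(x)-h_k(x)|\le n2^{n-k}w_k(x).$$
Summing over $k\ge l$ gives $|h(x)-h_l(x)|\le n2^{n-l}H_l(x)$. The same holds at $z$, and $h_l(x)=h_l(z)$. ∎

*Proof of Proposition 4.1.* Extend $v$ to $Z$ by composing it with the coordinatewise projection onto $U$. The derivative $v'$ is bounded, strongly measurable and separably valued. Fix a countable set $\mathcal T$ of linear maps whose closure contains its range.

For $T\in\mathcal T$ and rational $\eta>0$, there is a bounded strongly measurable $w:Z\to Y_+$ such that, almost everywhere,
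$$\pm\partial_i(v-T)\le w\quad(i=1,\dots,n),\qquad\|w\|\le n\kappa\|v'-T\|+\eta.\tag{4.2}$$
To see this, write each $\partial_i(v-T)$ as a series $g_0+g_1+\cdots$ of countably valued measurable functions with $\sum_{k\ge1}\|g_k\|_\infty\le\eta/(2n\kappa)$. Apply (2.1) to each value and add the results.

Consider the cubes $Q=t+[0,1)^n$ with $t\in\frac13\mathbb Z^n$. Each point lies in $3^n$ of them. We claim that
$$\text{if }l\ge0\text{ and }\|x-z\|<2^{-l}/3,\text{ then }x\in Q_l(z)\text{ for one of these cubes }Q\ni z.\tag{4.3}$$
Indeed, the sets $2^{-l}\mathbb Z$ and $\frac13+2^{-l}\mathbb Z$ are at distance $2^{-l}/3$. In each coordinate the segment between $x$ and $z$ misses one of them, and we choose that coordinate of $t$ accordingly.

Fix a point of differentiability $z\in\operatorname{int}U$ at which (4.2) and the conclusion of Lemma 4.3 hold for all the countably many choices of $T$, $\eta$, $q$ and $Q\ni z$. Almost every point qualifies.

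Given a rational $\eta>0$, choose $T$ with $\|v'(z)-T\|\le\eta$, the corresponding $w$, and $q\ge2$ with $2^{-q}\le\eta$. Let $(e_k)$ be the sum of the sequences provided by Lemma 4.3 for the $3^n$ cubes containing $z$.

Let $0<\|u\|\le2^{-k-3}$, and choose $l>k$ with $2^{-l-3}<\|u\|\le2^{-l-2}$. Round the last $r$ coordinates of $u$ upward to multiples of $2^{-l-q}$. The resulting $u'\in u+Z_+$ satisfies
$$\|u'\|\le2^{-l-2}\le2\|u\|,\qquad\|u'-u\|\le8\eta\|u\|.$$
By (4.3) and Lemmas 4.3 and 4.4,
$$\pm\big(v(z+u')-v(z)-Tu'\big)\le n2^{n+4}\|u\|\,(6w(z)+e_k).$$
By (2.2),
$$\pm\big(Tu'-v'(z)u\big)\le\|u\|\,\big(2e_{T-v'(z)}+8\eta\,e_{v'(z)}\big).$$
Adding these gives the required inequality with a vector $e$ of norm at most $C(\eta+\|e_k\|)$. Here $C$ depends only on $n$, $\kappa$ and the Lipschitz constant of $v$. Take first $\eta$ small and then $k$ large, and put $\rho=2^{-k-3}$. For $u=0$ take $u'=0$. ∎

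*Proof of Theorem 3.4.* Fix $z$ as in Proposition 4.1. Let $e_k$ and $\rho_k$ correspond to $\varepsilon=4^{-k}$, and put $e':=\sum_{k\ge0}2^ke_k$.

Let $U^*$ be the $m$-dimensional face of $U$ on which the last $r$ coordinates are maximal. We first show that some $e''\in Y_+$ satisfies
$$v(z)-v(z^*)\le e''\qquad(z^*\in U^*).\tag{4.4}$$
For $j\ge0$ choose a $2^{-j}$-net of $U^*$ with at most $C2^{jm}$ points, where $C$ is an integer. For $j\ge1$, assign to each point $x$ of the $j$-th net a point $\hat x$ of the preceding net within distance $2^{1-j}$. The vectors $v(\hat x)-v(x)$ at level $j$ have a positive majorant of norm at most $C'2^{-j}a(C2^{jm})$. These norms are summable by Assumption 1(b). Adding the majorants, together with one for the vectors $v(z)-v(x)$ with $x$ in the initial net, gives (4.4) on all the nets. By density it holds on $U^*$.

Set $e:=e'+e''/\rho_0+e_{v'(z)}$. As $e\in Y_+$, each $\Delta_\mu$ belongs to $P(Z,Y)$. We claim that for each relevant $u$ with $V(z+u)\neq\varnothing$ there is $z^*\in U$ such that
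$$V(z+u)\subset V(z^*),\qquad v(z^*)+\Delta_\mu(u)\subset v(z)+Y_+.\tag{4.5}$$
There are two cases to consider.

- If $\mu\ge2^{-k}$ and $\|u\|\le\rho_k$, take $z^*=z+u'$ from Proposition 4.1 and use $e_k\le2^{-k}e$.
- If $\mu=1$ and $\|u\|>\rho_0$, take the point $z^*\in U^*$ with the same first $m$ coordinates as $z+u$. The first inclusion holds because $G(\Omega)\subset U$. The second follows from (4.4) and (2.2).

Now let $y\in V(z+u)$ and $d\in\Delta_\mu(u)$. By (4.5),
$$y+d-v(z)\ge y-v(z^*),\qquad y\in V(z^*).$$
If $y+d\le v(z)$, then $y\le v(z^*)$. Nondominance gives $y=v(z^*)$, and hence $y+d=v(z)$. If the branch is strong, then $y\ge v(z^*)$, and hence $y+d\ge v(z)$. This proves (i)–(iii). ∎

## 5. Necessity of the Assumptions

We first reduce Theorems 3.5 and 3.6 to the construction of a Lipschitz map. Put
$$A_0:=\{y\in Y:\operatorname{dist}(y,-Y_+)\ge\|y\|^2\}.$$
This set is closed and bounded, and $A_0\cap(-Y_+)=\{0\}$.

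Let $v:Z\to Y$ be Lipschitz, with $v(z')\le v(z)$ whenever $z'\in z+Z_+$. For $A=A_0$ or $A=Y_+$, define the *test programs* by
$$\Omega=U\times A,\qquad F(x,y)=\{v(x)+y\},\qquad G(x,y)=\{x\}.$$
On $U$, the map $V(z)=v(U\cap(z-Z_+))+A$ is Lipschitz and has closed values, which are bounded if $A=A_0$. If $x\in z-Z_+$, $y\in A$ and $v(x)+y\le v(z)$, then $y\le0$, so $y=0$ and $v(x)=v(z)$. Thus $v$ is a branch of minimal points. It is strong when $A=Y_+$.

We say that $\Delta\in P(Z,Y)$ *supports $v$ at $z$* if, for all sufficiently small $u$ and all $d\in\Delta(u)$,
$$\operatorname{dist}(\eta,Y_+)\le\|\eta\|^2,\qquad\text{where }\eta:=v(z+u)-v(z)+d.\tag{5.1}$$

**Lemma 5.1.** *Let $z\in\operatorname{int}U$. A local multiplier at $v(z)$ for $A=A_0$ supports $v$ at $z$. So does a local strong multiplier for $A=Y_+$.*

*Proof.* In the strong case $\eta\ge0$. In the other case, if (5.1) fails then $-\eta\in\operatorname{int}A_0$. Hence $-\eta-y\in A_0$ for some $y\in Y_+\setminus\{0\}$. Then $v(z)-y\in V(z+u)+\Delta(u)$, contradicting nondominance. ∎

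**Remark 5.2.** Let $Y$ be reflexive. If $C:=\sup_Na(N)$ is finite, the weakly compact sets $\{e\in(C+1)B_Y:e\ge y\}$, for $y\in B_Y$, have the finite intersection property. A common point is interior to $Y_+$. Hence $a$ is unbounded for every nonsolid cone in a reflexive space.

For such a cone, "almost every" cannot be replaced by "every" in Theorem 3.4. Choose $y_k\in Y_+\cap B_Y$ with $\beta(\{y_k:k\ge0\})=\infty$. Let $v(t)=-\int_0^tw$, where $w=y_k$ on $[2^{-k-1},2^{-k})$ and $w=0$ elsewhere. If $\Delta$ supported $v$ at $0$ and $d\in\Delta(1)$, then (5.1) at $u=2^{-k}$ would give $y_k\le2d+b_k$ with $\|b_k\|=O(2^{-k})$. This contradicts (2.3).

The maps we need will be superpositions of finite obstructions placed at widely separated scales.

**Definition 5.3.** Let $Z_0$ be a Banach space. A *block* is a bounded $1$-Lipschitz map $\varphi:Z_0\to Y$ whose range spans a finite-dimensional space. It is *$(c,\delta)$-supported at $z$* if there is a convex set $W\subset B_{Z_0}\times cB_Y$, containing the origin and projecting onto $B_{Z_0}$, such that
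$$\operatorname{dist}\big(\varphi(z+u)-\varphi(z)+d,\,Y_+\big)<\delta\qquad\text{for all }(u,d)\in W.$$

Suppose $Z_0=\mathbb R^j$. Choose points of $W$ above the vertices of the unit cube, majorize their second components by (2.1), and use convexity. This gives $e\in Y_+$ with $\|e\|\le2^j\kappa c$ such that
$$\varphi(z)-\varphi(z+u)\le\|u\|e+b_u,\qquad\|b_u\|<\delta,\qquad\text{for }\|u\|\le1.\tag{5.2}$$

**Lemma 5.4.** *Suppose that for every $c>0$ there are a block $\varphi_c$, a number $\delta_c>0$ and a set $E_c\subset Z_0$ such that $\varphi_c$ is not $(c,\delta_c)$-supported at any point of $E_c$. Then there are $c_k>0$ and positive $t_k\to0$ such that*
$$v:=\sum_{k\ge1}v_k,\qquad v_k(x):=2^{-k}t_k\,\varphi_{c_k}(x/t_k),$$
*is $1$-Lipschitz, and no $\Delta\in P(Z_0,Y)$ supports $v$ at any point of $\limsup_kt_kE_{c_k}$.*

*Proof.* Suppose $v_1,\dots,v_{k-1}$ have been chosen. Their sum $v_{<k}$ is Lipschitz with finite-dimensional range. By (2.2), some $e_k\in Y_+$ satisfies
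$$v_{<k}(x+u)-v_{<k}(x)\le\|u\|e_k\qquad(x,u\in Z_0).$$
Put $c_k:=2^k(k+\|e_k\|)$ and $\delta_k:=\delta_{c_k}$. Choose $0<t_k\le1/k$ so small that $\|v_k\|_\infty\le2^{-k}$ and
$$(k+1)^2t_k<2^{-k-1}\delta_k,\qquad\|v_k\|_\infty\le2^{-k}\,2^{-i-2}\delta_it_i\quad(i<k).$$
The series converges uniformly to a $1$-Lipschitz map, and its tails satisfy $\|v_{>k}\|_\infty\le2^{-k-2}\delta_kt_k$.

Suppose that $\Delta$ supports $v$ at $z$. Let $k>\|\Delta\|$ be so large that (5.1) applies to increments of norm at most $t_k$. The set
$$W:=\{(u,2^k(d+\tau e_k)):d\in\Delta(u),\ \|d\|\le k,\ \|u\|\le\tau\le1\}$$
is a convex subset of $B_{Z_0}\times c_kB_Y$. It contains the origin and projects onto $B_{Z_0}$.

For such $u,d,\tau$, the vector $\eta=v(z+t_ku)-v(z)+t_kd$ has norm at most $(k+1)t_k$. By (5.1), $\operatorname{dist}(\eta,Y_+)<2^{-k-1}\delta_kt_k$. Furthermore,
$$v_k(z+t_ku)-v_k(z)+t_k(d+\tau e_k)\ge\eta-\big(v_{>k}(z+t_ku)-v_{>k}(z)\big).$$
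So the left side is at distance less than $2^{-k}\delta_kt_k$ from $Y_+$. Multiplying by $2^k/t_k$ shows that $\varphi_{c_k}$ is $(c_k,\delta_k)$-supported at $z/t_k$. Hence $z\notin t_kE_{c_k}$ for all large $k$. ∎

We next construct blocks from the failure of each condition in turn.

**Proposition 5.5.** *If the Doob property fails, there is a nonincreasing Lipschitz map $\mathbb R\to Y$ which, at almost every point, is supported by no process.*

*Proof.* Given $c$, fix $M>2\kappa+4\kappa^2(2c+1)$. By Lemma 2.3 there is a martingale $(f_k)_{k\le N}$ in $B_Y$, for the usual dyadic filtration of $[0,1)$, with $\mathbb P(\beta(f_0,\dots,f_N)>M)>1/2$. Choose a $1$-periodic step function $w$ with values in $Y_+\cap\kappa B_Y$ and $w\ge f_N$ on $[0,1)$. Put
$$w_k^\pm(t):=2^k\int_0^{2^{-k}}w(t\pm\tau)\,d\tau.$$
Then $f_k\le w_k^++w_k^-$. After replacing $w(t)$ by $w(-t)$ if necessary, the periodic open set
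$$E_c:=\{t:\beta(w_0^+(t),\dots,w_N^+(t))>M/2\}$$
has measure at least $1/4$ in each period.

Let $\bar w_c$ be the mean of $w$. Define the block and the tolerance by
$$\varphi_c(t):=\frac1{2\kappa}\int_0^t(\bar w_c-w),\qquad\delta_c:=2^{-N-1}.$$
If $\varphi_c$ is $(c,\delta_c)$-supported at $t$, then (5.2) with $u=2^{-k}$ gives
$$w_k^+(t)\le\bar w_c+2\kappa(e+2^kb_k),\qquad\|e\|\le2\kappa c,\qquad\sum_{k\le N}2^k\|b_k\|\le1.$$
Hence $\beta(w_0^+(t),\dots,w_N^+(t))\le\kappa+2\kappa^2(2c+1)<M/2$, and $t\notin E_c$.

Apply Lemma 5.4, and put $E:=\limsup_kt_kE_{c_k}$. For each bounded interval $I$, periodicity gives $\liminf_k|I\cap t_kE_{c_k}|\ge|I|/4$, so $|I\cap E|\ge|I|/4$. By the Lebesgue density theorem, $E$ has full measure.

Finally, the map $t\mapsto v(t)-\frac t{2\kappa}\sum_k2^{-k}\bar w_{c_k}$ is nonincreasing. Subtracting a linear map does not affect the existence of a supporting process, since that map can be added to the process. ∎

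The next argument includes the endpoint $s(Y_+)=m$, which is the case of $\ell^2$ with two equality constraints.

**Proposition 5.6.** *If $m\ge1$ and $s(Y_+)\le m$, there is a Lipschitz map $\mathbb R^m\to Y$ which no process supports at any point.*

*Proof.* It suffices to verify the hypothesis of Lemma 5.4 with $E_c=\mathbb R^m$. Suppose it fails. Then there is $c$ such that every block is, for every $\delta>0$, $(c,\delta)$-supported at some point.

We claim that there is a constant $C$ with the following property. If $N=L^m$ with $L$ odd, then any $N$ vectors in $B_Y$ can be enumerated so that
$$y_i\le i^{1/m}e\quad(1\le i\le N)\qquad\text{for some }e\in Y_+\cap CB_Y.\tag{5.3}$$

By (2.1) it suffices to treat vectors in $Y_+\cap B_Y$. Index them by $(\mathbb Z/L\mathbb Z)^m$ and extend periodically to $\mathbb Z^m$. The map
$$\varphi(x):=-\sum_{k\in\mathbb Z^m}\Big(\frac1{2L}-\Big\|x-\frac kL\Big\|\Big)^{+}y_k$$
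is a block, since its summands are $1$-Lipschitz and are nonzero on disjoint cubes. Let it be $(c,1/(2LN))$-supported at $z$, and choose $k_0$ with $\|z-k_0/L\|\le1/(2L)$. Then $\varphi(z)\ge-y_{k_0}/(2L)$.

If $\|k-k_0\|=j\le(L-1)/2$, then (5.2) with $u=k/L-z$ gives
$$y_k\le y_{k_0}+(2j+1)e+2Lb_u.$$
The $N$ error terms $2Lb_u$ have a positive majorant of norm at most $\kappa$. Therefore $y_k\le(2j+1)e'$ for some $e'\in Y_+$ with $\|e'\|\le1+2^m\kappa c+\kappa$. Enumerate these $k$ by increasing $j$. A vector with $j\ge1$ receives an index $i\ge(2j-1)^m$, so $2j+1\le3i^{1/m}$ in all cases. This proves the claim. By monotonicity of $a$, it also gives
$$a(M)\le3CM^{1/m}\qquad(M\ge1).\tag{5.4}$$

We now apply the claim twice. Arrange $N^2$ vectors of $B_Y$ in $N$ rows. Apply (5.3) to each row, and then to the $N$ resulting majorants divided by $C$. After relabelling,
$$y_{ij}\le(ij)^{1/m}e,\qquad e\in Y_+,\quad\|e\|\le C^2.$$
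The number of pairs with $ij\le N$ is
$$D:=\sum_{i\le N}\lfloor N/i\rfloor\ge N(\log N-1).$$
Thus any $N^2$ vectors in $B_Y$ contain a group of $D$ vectors on which $\beta\le C^2N^{1/m}$.

Given $M\ge N^2$ vectors in $B_Y$, remove such groups until fewer than $N^2$ vectors remain. There are at most $M/D$ groups, so (2.3) and (5.4) yield
$$a(M)\le3C^3(N/D)^{1/m}M^{1/m}+\kappa N^2.$$
Fix $N$ so large that $3C^3(N/D)^{1/m}\le1/2$. Then $a(M)<M^{1/m}$ for large $M$, and (2.4) gives $s(Y_+)>m$, a contradiction. ∎

*Proof of Theorem 3.5.* If Assumption 1(a) fails, regard the map of Proposition 5.5 as a function of the first coordinate of $Z$. If (b) fails, regard the map of Proposition 5.6 as a function of the first $m$ coordinates. In both cases the resulting map $v$ is nonincreasing along $Z_+$. A process supporting $v$ would restrict, on the corresponding coordinate subspace, to one supporting the original map. Apply Lemma 5.1 to the two test programs. ∎

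In infinite dimensions (5.2) is no longer available, because a process need not admit an order bounded selection on the unit ball. We use averaging within its graph instead.

*Proof of Theorem 3.6.* If $Y_+$ is solid, choose $e\in Y_+$ majorizing $B_Y$. For a branch with Lipschitz constant $L$, the process $\Delta(u)=L\|u\|e+Y_+$ satisfies (4.5) with $z^*=z+u$. It is therefore a multiplier.

Suppose that $Y_+$ is not solid. By Lemmas 5.1 and 5.4, it suffices to find, for each $c$, a block that is nowhere $(c,\delta)$-supported for some $\delta>0$. By Remark 5.2 and (2.1), there are $y_1,\dots,y_N\in Y_+\cap B_Y$ with
$$\beta(y_1,\dots,y_N)>24\kappa(c+2).$$

Let $I=\{0,1\}^N$ and $I_i=\{\sigma\in I:\sigma_i=1\}$, so that $|I_i\triangle I_j|=|I|/2$ for $i\ne j$. Denote by $|\alpha|_2$ the root mean square of $\alpha\in\mathbb R^I$. Dvoretzky's theorem provides a linear map $J:\mathbb R^I\to Z$ with
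$$\tfrac18|\alpha|_2\le\|J\alpha\|\le\tfrac14|\alpha|_2.$$
Let $\Lambda$ be a maximal $3/4$-separated subset of $Z$, and put
$$S_i:=\{\lambda+J(\xi1_{I_i}):\lambda\in\Lambda,\ \xi\in\{-1,1\}^I\}.$$
For $i\ne j$, points of $S_i$ and $S_j$ are at distance at least $1/(8\sqrt2)>1/12$ if they have the same $\lambda$, and at least $1/4$ otherwise. Hence
$$\varphi(x):=-\sum_{i=1}^N\Big(\frac1{24}-\operatorname{dist}(x,S_i)\Big)^{+}y_i$$
is a block.

Suppose $\varphi$ is $(c,1/N)$-supported at $z$, with associated set $W$. Choose $\lambda\in\Lambda$ with $\|\lambda-z\|\le3/4$. For each $\xi\in\{-1,1\}^I$ choose $d_\xi$ such that
$$(\lambda-z+J\xi,\ d_\xi)\in W,$$
and let $\bar d$ be the mean of all the $d_\xi$.

Fix $i$. Averaging over the signs outside $I_i$ produces points $(u,d)\in W$ with $z+u\in S_i$. For these points,
$$\operatorname{dist}\big(-y_i/24-\varphi(z)+d,\,Y_+\big)<1/N.$$
Averaging over the remaining signs replaces $d$ by $\bar d$, because the distance to $Y_+$ is convex. Thus $y_i\le24(\bar d-\varphi(z)+b_i)$ with $\|b_i\|<1/N$. Since $\bar d$ does not depend on $i$, we get $\beta(y_1,\dots,y_N)\le24\kappa(c+2)$, a contradiction. ∎

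## 6. An Application to Function Spaces and Spaces of Operators

We say that the *multiplier rule* holds for $(m,r)$ if statement (i) of Theorem 3.3 holds. Objectives in $L^p$ describe costs compared scenario by scenario. Objectives in a Schatten class describe, for instance, covariance operators compared in the semidefinite order.

**Theorem 6.1.** *Let $1\le p<\infty$. Let $Y$ be an infinite-dimensional space $L^p(\nu)$, or the self-adjoint part of the Schatten class $S^p$ over $\ell^2$, with its usual cone. The multiplier rule holds for $(m,r)$ if and only if $p>\max\{1,m\}$. The same is true of statement (ii) of Theorem 3.3.*

*Proof.* The vector $(\sum_i|y_i|^p)^{1/p}$ majorizes $y_1,\dots,y_N$. For operators this uses the operator monotonicity of $t\mapsto t^{1/p}$. Hence $a(N)\le N^{1/p}$. Equality is attained by disjoint positive unit vectors, respectively by mutually orthogonal rank-one projections, since the $S^p$ norm dominates the $\ell^p$ norm of the diagonal. Thus $s(Y_+)=p$.

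Let $p>1$, so that $Y$ is reflexive. In $L^p(\nu)$ the Doob property follows from the scalar Doob inequality and Fubini's theorem. For $S^p$ we use Junge's theorem [12]. It states that if $x$ is a positive element of a noncommutative $L^p$ space with $p>1$, and $\mathbb E_k$ are the trace-preserving conditional expectations of a filtration, then some positive $y$ satisfies $\mathbb E_kx\le y$ for all $k$ and $\|y\|_p\le c_p\|x\|_p$. Applied to $x=|f_N|$ in $L^p([0,1];S^p)$, it gives $\mathbb E\,\beta(f_0,\dots,f_N)\le c_p$. Theorem 3.3 settles this case.

Let $p=1$. Let $f_N$ take as values $2^N$ disjoint positive unit vectors, or orthogonal rank-one projections, one on each atom. Fix a point and $k<N$. There are $2^{N-k-1}$ of these vectors that occur in $f_k$ at that point but not in $f_{k+1}$, each with weight $2^{k-N}$. Hence $\beta(f_0,\dots,f_N)\ge N/2$ everywhere. The Doob property fails, and Theorem 3.5 applies. ∎

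A Banach lattice has the *Hardy–Littlewood property* if
$$\mathbb E\big\|\sup_{k\le N}|f_k|\big\|^2\le C\,\mathbb E\|f_N\|^2$$
for all finite dyadic martingales; see [10, 11]. Bourgain [4] and Rubio de Francia [16] proved that a reflexive Banach function space is UMD if and only if both it and its dual have this property.

**Theorem 6.2.** *Let $Y$ be a Banach lattice with the Radon–Nikodým property. The multiplier rule holds for $(m,r)$ if and only if $Y$ has the Hardy–Littlewood property and $s(Y_+)>m$. Consequently, a reflexive Banach function space $Y$ is UMD if and only if the rule for one inequality constraint holds in both $Y$ and $Y^*$.*

*Proof.* By Theorem 3.3, it suffices to show that the Doob property implies the Hardy–Littlewood property; the converse is immediate. Replacing $f_N$ by $|f_N|$, we may consider a positive martingale. Put
$$b:=\beta(f_0,\dots,f_N)=\big\|\sup_kf_k\big\|,\qquad f^*:=\max_k\|f_k\|.$$

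Given $\lambda,\delta>0$, let $\tau$ be the first $k$ with $\beta(f_0,\dots,f_k)>\lambda$. On $\{b>2\lambda\}$ we have $\beta(f_\tau,\dots,f_N)>\lambda$. On each atom of $\mathcal F_k$ where $\tau=k$ and $\|f_k\|\le\delta\lambda$, stop the remaining martingale when its norm first exceeds $\delta\lambda$. Since $0\le f_{i+1}\le2f_i$, the stopped martingale has norm at most $2\delta\lambda$. With $K$ from Definition 2.2, Markov's inequality gives
$$\mathbb P(b>2\lambda,\ f^*\le\delta\lambda)\le2K\delta\,\mathbb P(b>\lambda).$$
Integration against $2\lambda\,d\lambda$ yields
$$\tfrac14\mathbb Eb^2\le2K\delta\,\mathbb Eb^2+\delta^{-2}\mathbb E(f^*)^2.$$
Take $\delta=1/(16K)$ and apply the scalar Doob inequality to $f^*$. ∎

We end with two examples. The first has a norm that is not monotone. The second shows that Assumption 1(a) does not follow from (b), even in reflexive lattices.

**Example 6.3.** Let $Y=W^{1,p}(\mathcal O)$ with the pointwise order, where $1<p<\infty$ and $\mathcal O\subset\mathbb R^d$ is open. The function $e=\max\{0,y_1,\dots,y_N\}$ satisfies $e\le\max_i|y_i|$ and $|\nabla e|\le\max_i|\nabla y_i|$ almost everywhere. As for $L^p$, it follows that $a(N)\le N^{1/p}$ and that the Doob property holds. Theorem 3.4 therefore applies whenever $p>m$.

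**Example 6.4.** For $1<p<\infty$, let $Y$ be the $\ell^p$-sum of the spaces $\ell^\infty(\{0,1\}^N;\ell^p)$, $N\ge1$. This lattice is reflexive and satisfies $\|\sup_i|y_i|\|^p\le\sum_i\|y_i\|^p$. Hence $s(Y_+)\ge p$.

Let $\xi\in\{0,1\}^N$ be uniformly distributed and revealed one digit at a time. Define $f_N(\xi)$ in the $N$-th summand as follows. Its $\sigma$-coordinate is the $j$-th unit vector of $\ell^p$ if $j$ is the first position where $\xi$ and $\sigma$ differ, and it is $0$ if $\sigma=\xi$. Then $\|f_N\|\le1$. In the coordinate $\sigma=\xi$, the $j$-th entry of the conditional expectation $f_{j-1}$ equals $1/2$. Therefore $\beta(f_0,\dots,f_N)\ge N^{1/p}/2$, and the Doob property fails. However large $p$ is, the multiplier rule fails in this space already for a single inequality constraint.
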